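\documentclass{article}
\usepackage{times,hyperref,algorithm,algorithmic,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\fnorm}[1]{\| #1\|_F}
\newcommand{\snorm}[1]{\| #1\|_{\mathrm{sp}}}
\newcommand{\tnorm}[1]{\| #1\|_{\mathrm{tr}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal SGD Using Sketched Conditioning and Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a sketched conditioning method for Stochastic Gradient Descent (SGD) on linear
predictors with many outputs and bounded spectral norm. Gonen and Shalev-Shwartz showed that
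a sketched conditioner matches the full conditioner when the spectrum of the data decays
fast. Our method needs no decay and can be polynomially faster than the full conditioner,
and indeed than every method that samples examples uniformly. It computes a low-rank
conditioner together with a sampling distribution from a few sparse sketches, and its
iterations cost as much as those of SGD. We also determine the best possible rate over the
spectral norm ball for every data matrix, number of outputs and budget, up to universal
constants in the error and the budget. In the large data regime, a variant of our method
attains this rate, with no logarithmic loss.
\end{abstract}

\section{Introduction} \label{sec:intro}
Our subject is the minimization of
\begin{equation} \label{eq:problem}
L(W) := \frac1m \sum_{i=1}^m \ell_i(Wx_i), \qquad W \in \reals^{p\times n},
\end{equation}
where $x_1,\ldots,x_m \in \reals^n$ are nonzero vectors, forming the columns of a matrix
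$X$, and each $\ell_i:\reals^p\to\reals$ is convex and $\rho$-Lipschitz. We compete with the
ball $\cB=\{W:\snorm{W}\le\sigma\}$ of the spectral norm.

Gonen and Shalev-Shwartz \cite{GS} multiply each stochastic gradient by the inverse of a
fixed \emph{conditioner} $A\succ0$. Put $C=\frac1m XX^\top$ and suppose that $\cB$ contains
a minimizer of $L$. They show that $T$ iterations with $A=C^{1/2}$ give sub-optimality
$\sigma\rho\,\tr(C^{1/2})/\sqrt T$. Their main theorem concerns a cheaper conditioner,
obtained from a sketch of rank $k'$ in time $O(mnk')$. An iteration then costs $O(n(p+k'))$,
and the sub-optimality is
\begin{equation} \label{eq:GS}
O\left(\frac{\sigma\rho}{\sqrt T}\Big(\tr(C_{k'}^{1/2})
+\sqrt{(n-k')(\tr(C)-\tr(C_{k'}))}\Big)\right),
\end{equation}
where $C_{k'}$ is a best rank-$k'$ approximation of $C$. The inner sum is never below
$\tr(C^{1/2})$, and it has the same order only under a spectral decay condition.

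What is the best rate for a given $X$, and can a cheap conditioner reach it? Once the inputs
are preprocessed, we are free to choose the sampling distribution along with the conditioner.
So let $W_1=0$, draw $i_t$ from a distribution $q$ with positive entries, and update
\begin{equation} \label{eq:update}
W_{t+1}=W_t-\eta\,G_tA^{-1},\qquad
G_t=\frac{\nabla\ell_{i_t}(W_tx_{i_t})\,x_{i_t}^\top}{m\,q_{i_t}},\qquad
\eta=\frac{\sigma}{\rho\sqrt T},
\end{equation}
where $\nabla$ denotes a subgradient. The role of $C$ passes to
$C_q=m^{-2}\sum_i x_ix_i^\top/q_i$. For a matrix $C$ with eigenvalues
$\lambda_1\ge\cdots\ge\lambda_n\ge0$, and with $\lambda_j=0$ for $j>n$, define
\[
\Phi_p(C)=\sum_{j\le p}\sqrt{\lambda_j}+\sqrt{p\sum_{j>p}\lambda_j}\,,
\qquad \Gamma_p=\inf_q\Phi_p(C_q).
\]
The two choices are coupled: a good $A$ depends on $C_q$, and a good $q$ depends on $A$. We
show that alternating between them is a contraction, that it tolerates the errors of
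sketching, and that every approximate fixed point is nearly a global optimum. Let
$k=\min\{p,n\}$. Our main result, Theorem~\ref{thm:main}, gives sub-optimality
\begin{equation} \label{eq:ours}
O\big(\sigma\rho\,\Gamma_p/\sqrt T\big)
\end{equation}
with $O(np)$ time per iteration and $\tilde O(\nnz(X)+nk^2)$ time for preprocessing. Here
$\nnz$ counts nonzero entries and $\tilde O$ hides logarithmic factors. The term $nk^2$ is at
most the cost of $k$ iterations. At nearly the same cost, the output can be kept inside $\cB$.

We always have $\Gamma_p\le\frac32\tr(C^{1/2})$. Hence (\ref{eq:ours}) is at least as good as
(\ref{eq:GS}) for every $X$ and every $k'$, including the full conditioner $k'=n$. The gain
can be polynomial: on some inputs of unit length, \emph{every} algorithm that draws examples
uniformly needs $\Omega(\sqrt p)$ times as many iterations as ours
(Theorem~\ref{thm:uniform}).

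To describe the best possible rate, let $u=\min\{p,T\}$, $v=\max\{p,T\}$ and
\[
\Phi_{p,T}(C)=\sum_{j\le u}\sqrt{\lambda_j}+\sqrt{u\sum_{u<j\le v}\lambda_j}\,,
\qquad \Gamma_{p,T}=\inf_q\Phi_{p,T}(C_q).
\]
These expressions are symmetric in the number of outputs and the number of iterations, and
they reduce to $\Phi_p$ and $\Gamma_p$ when $T\ge n$. Theorem~\ref{thm:minimax} shows that,
for every $X$, the minimax error over $\cB$ is $\sigma\rho\,\Gamma_{p,T}/\sqrt T$, evaluated
after deleting the best set of $O(T)$ inputs. This holds up to universal constants in the
error and the budget, even against algorithms that choose examples adaptively. When
$T\ge n$ and $m$ is large the deletion is immaterial, and (\ref{eq:ours}) is the optimal rate
(Corollary~\ref{cor:large}). Outside that regime our matching upper bound counts only the
losses read, and we make no claim about its running time. The matching lower bound is for
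algorithms whose output lies in $\cB$. Our constants are large and have not been optimized.

After a discussion of earlier work, Section~\ref{sec:cond} develops the method and
Section~\ref{sec:lower} presents the lower bounds. All proofs are in
Appendix~\ref{app:proofs}.

\subsection{Related work}
AdaGrad \cite{DHS} and Shampoo \cite{GKS} learn a conditioner from the gradients. For the
spectral norm ball, the strongest bounds we know of are those of one-sided Shampoo and ASGO
\cite{Xie,An} and of their projection-free successors \cite{Jiang,Kovalev}. Their regret is
of order $\sigma\,\tr((\sum_tG_t^\top G_t)^{1/2})$, which for uniformly drawn examples yields
the rate $\sigma\rho\,\tr(C^{1/2})/\sqrt T$ of \cite{GS}. Sketched adaptive methods
\cite{Feinberg,YWWZ} recover full-matrix bounds up to a term that depends on the discarded
spectrum, and Yang et al.\ \cite{YWWZ} remove the dimension from that term. All these methods
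can profit from favorable gradients, whereas we take the worst case over Lipschitz losses,
as \cite{GS} does. In that setting Theorem~\ref{thm:uniform} applies to all of them.

Sampling in proportion to Lipschitz constants is analyzed in \cite{NSW,ZZ}. For inputs of
equal length it is uniform sampling. Conditioning has been combined with leverage score or
Lewis weight sampling for $\ell_1$ and $\ell_2$ regression \cite{YCRM,DLS}, and the number of
labels needed for regression is studied in \cite{MMWY}. Those works concern a single output
and relative error, and their bounds are governed by the dimension.

We borrow several ideas. Our alternation is modeled on the contraction by which Cohen and
Peng \cite{CP} compute Lewis weights. A ridge determined by the tail of the spectrum appears
in \cite{CMM}, and the block argument in Lemma~\ref{lem:sketch} follows \cite{CNW}. The
potential that keeps the iterates in $\cB$ is that of Jiang et al.\ \cite{Jiang}. We avoid
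their matrix square root at each step by a standard quadrature (cf.\ \cite{HHT}) and low-rank
updates. The lower bound uses an optimality condition in the spirit of Kiefer's equivalence
theory \cite{Kiefer}, and the integration by parts behind the score attack \cite{CWZ}.

\section{Conditioning and Sampling} \label{sec:cond}
Let $Z_q$ be the matrix with columns $x_i/(m\sqrt{q_i})$, so that $C_q=Z_qZ_q^\top$. We write
$\tnorm{\cdot}$ for the trace norm, $\|A\|_{(k)}$ for the sum of the $k=\min\{p,n\}$ largest
eigenvalues of $A$, and $\bar W=\frac1T\sum_{t\le T}W_t$. Running times count arithmetic
operations, and as in \cite{GS} the SVD of an $n\times r$ matrix is charged $O(nr^2)$.

We start from a version of \cite[Lemma 1]{GS}. Its second part is the regularized dual
averaging method of \cite{Xiao}, and is needed only in Section~\ref{sec:lower}.
\begin{lemma} \label{lem:sgd}
For every $A\succ0$, every $q$ and every $W\in\cB$, the update (\ref{eq:update}) satisfies
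\[
\bE[L(\bar W)]-L(W)\le\frac{\sigma\rho}{2\sqrt T}\big(\|A\|_{(k)}+\tr(A^{-1}C_q)\big).
\]
If $\phi$ is convex and continuous on $\cB$ and equals $+\infty$ elsewhere, the same bound
holds for $L+\phi$ with the iterates
$W_t=\argmin_W\{\sum_{s<t}\inner{G_s,W}+t\phi(W)+\frac1{2\eta}\tr(WAW^\top)\}$.
\end{lemma}

It is useful to compare $\Phi_{p,T}$ with a norm. Let
$\Delta_t=\{a\in[0,1]^n:\sum_ja_j\le t\}$. For $Z\in\reals^{n\times m}$ with singular values
$s_1\ge s_2\ge\cdots$, padded with zeros, put
\begin{equation} \label{eq:norm}
\|Z\|_{p,T}=\max_{a\in\Delta_p,\;b\in\Delta_T}\ \sum_js_j\sqrt{a_jb_j}.
\end{equation}
This is a symmetric gauge function of the singular values, hence a norm.
\begin{lemma} \label{lem:phi}
(a) $\frac12\Phi_{p,T}(ZZ^\top)\le\|Z\|_{p,T}\le2\,\Phi_{p,T}(ZZ^\top)$.

(b) For every $q$,
$\frac1m\sum_i\|x_i\|\le\sqrt{\tr(C_q)}\le\Phi_p(C_q)\le\frac32\tr(C_q^{1/2})$.
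\end{lemma}

\subsection{Cheap conditioners}
As in \cite{GS}, our conditioners have the form $A=aI+QDQ^\top$, where $a>0$,
$Q\in\reals^{n\times k}$ has orthonormal columns and $D\succeq0$ is diagonal. Any function of
such a matrix can be applied to a vector in time $O(nk)$, so (\ref{eq:update}) costs $O(np)$.
The iterates of (\ref{eq:update}) may leave $\cB$. The next lemma prevents this without
computing projections.
\begin{lemma} \label{lem:ball}
Let $A$ have the above form, and suppose that $\snorm{A}$ and $\max_i\|x_i\|/(mq_i)$ are at
most $\chi\lambda_{\min}(A)$. There is an algorithm that uses at most $T$ subgradients and
returns $\hat W\in\cB$ with
\[
\bE[L(\hat W)]-\min_{\cB}L\le\frac{2\sigma\rho}{\sqrt T}\big(\|A\|_{(k)}+\tr(A^{-1}C_q)\big).
\]
It takes time $O(np+pk\log^2(2\chi T))$ per iteration, plus $O(npk\log^2(2\chi T))$ once.
\end{lemma}

\subsection{Conditioning via exact decomposition}
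To a nonzero matrix $C\succeq0$ we attach the conditioner
\[
A(C)=C_k^{1/2}+\frac{\Phi_p(C)}{k}\,I .
\]
When $T<n$, it also pays to discard all but $T$ directions of the data.
\begin{theorem} \label{thm:exact}
Fix $q$, and let $\Pi$ project onto the $\min\{T,n\}$ leading eigenvectors of $C_q$. Run
(\ref{eq:update}) on the inputs $\Pi x_i$ with the conditioner $A(\Pi C_q\Pi)$. Then
\[
\bE[L(\bar W\Pi)]-\min_\cB L\le\frac{3\sigma\rho}{\sqrt T}\,\Phi_{p,T}(C_q).
\]
\end{theorem}

\subsection{Conditioning and sampling via sketching}
It remains to find a good $q$, and to avoid decomposing $C_q$. We use the sparse embeddings
of Nelson and Nguyen \cite{NN}, with the parameters proved by Cohen.
\begin{lemma}[\cite{Cohen}] \label{lem:ose}
For $d\ge1$ and $\epsilon,\delta'\in(0,\frac12)$ there is a random matrix
$\Omega\in\reals^{m\times r}$, with $r=O(\epsilon^{-2}d\log(d/\delta'))$ and
$O(\epsilon^{-1}\log(d/\delta'))$ nonzero entries per row, with the following property. For
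each fixed subspace of $\reals^m$ of dimension at most $d$, with probability at least
$1-\delta'$ all its vectors $z$ satisfy
$\big|\|\Omega^\top z\|^2-\|z\|^2\big|\le\epsilon\|z\|^2$.
\end{lemma}
We always take $d=2k$ and $\epsilon=10^{-3}$. In the analysis we replace $A(C)$ by the square
root of
\[
M(C)=C+\big(\Phi_p(C)/k\big)^2I,
\]
because $M$ is monotone in the semidefinite order and $M(tC)=tM(C)$ for $t>0$.
\begin{lemma} \label{lem:sketch}
Let $C=ZZ^\top\ne0$ and $\hat C=Z\Omega\Omega^\top Z^\top$. With probability at least
$1-n^2\delta'$,
\[
\tfrac15M(C)^{1/2}\preceq A(\hat C)\preceq5M(C)^{1/2}.
\]
\end{lemma}
For a fixed $A$, the term $\tr(A^{-1}C_q)$ is smallest when $q_i\propto\|A^{-1/2}x_i\|$. This
suggests the reweighting map below, which we study in Hilbert's projective metric on positive
vectors:
\[
R(q)_i=\big(x_i^\top M(C_q)^{-1/2}x_i\big)^{1/2},\qquad
\dist(w,w')=\ln\frac{\max_i w_i/w_i'}{\min_i w_i/w'_i}.
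\]
Rescaling either argument does not change $\dist$.
\begin{lemma} \label{lem:fixed}
For all distributions $q$ and $q'$,

(a) $\dist(R(q),R(q'))\le\frac14\dist(q,q')$;

(b) $\Phi_p(C_q)\le8e^{2\dist(q,R(q))}\,\Gamma_p$.
\end{lemma}
Algorithm~\ref{alg:pre} iterates a sketched version of $R$.

\begin{algorithm}
\caption{Sketched Conditioning and Sampling: Preprocessing}
\label{alg:pre}
\begin{algorithmic}
\STATE \textbf{Input:} $X\in\reals^{n\times m}$, $p$, and a failure probability
$\delta\in(0,\frac12)$
\STATE Set $h=\lceil\log_4\ln(2k^2)\rceil$, \ $\delta'=\delta/((h+1)(n^2+m))$, \
$q_i\propto\|x_i\|$
\FOR{$t=0,\ldots,h$}
\STATE Draw a fresh $\Omega$ as in Lemma~\ref{lem:ose} and compute the SVD of $Z_q\Omega$
\STATE Set $A=A(Z_q\Omega\Omega^\top Z_q^\top)$, in factored form
\IF{$t<h$}
\STATE Draw a standard Gaussian matrix $\Omega'$ with $\Theta(\log(1/\delta'))$ rows and $n$
columns
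\STATE Set $q_i\propto\|(\Omega'A^{-1/2})x_i\|$ for all $i$
\ENDIF
\ENDFOR
\STATE \textbf{Output:} $q$ and $A$
\end{algorithmic}
\end{algorithm}

\begin{theorem} \label{thm:main}
Algorithm~\ref{alg:pre} runs in time $O((\nnz(X)+nk^2)\,\mathrm{polylog}(mn/\delta))$. With
probability at least $1-\delta$, its output has the following properties for every $T$ and
all convex $\rho$-Lipschitz losses.
\begin{enumerate}
\item The update (\ref{eq:update}) costs $O(np)$ per iteration and satisfies
\[
\bE[L(\bar W)]-\min_\cB L\le O\left(\frac{\sigma\rho}{\sqrt T}\,\Gamma_p\right).
\]
\item The algorithm of Lemma~\ref{lem:ball} returns a point of $\cB$ with the same guarantee.
Here $\chi=O(k)$, so an iteration costs $O(np+pk\log^2(2kT))$.
\end{enumerate}
All hidden constants are universal.
\end{theorem}

\section{Optimality} \label{sec:lower}
Fix $X$. An algorithm with budget $T$ knows $X$, reads the entire function $\ell_i$ for at
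most $T$ indices, and returns $\hat W\in\cB$. It may choose the indices adaptively and at
random, and its computation is unrestricted. This covers every method that uses $T$
subgradients of individual losses and outputs a point of $\cB$. Define
\[
\cE(T)=\inf_{\text{algorithms}}\ \sup_{\ell_1,\ldots,\ell_m}\ \bE[L(\hat W)]-\min_\cB L,
\]
where the losses are convex and $\rho$-Lipschitz. A few dominant examples can simply be read
in advance. We therefore let $\Gamma^{(r)}_{p,T}$ be the least value of $\Gamma_{p,T}$ that
can be obtained by replacing at most $r$ of the inputs by zero.
\begin{theorem} \label{thm:minimax}
Let $K=10^6$. For all $X$, $p$, $T$ and $r\ge0$,
\[
\cE(T+r)\le\frac{4\sigma\rho}{\sqrt T}\,\Gamma_{p,T}^{(r)}
\qquad\text{and}\qquad
\cE(T)\ge\frac{\sigma\rho}{600\sqrt T}\,\Gamma_{p,T}^{(KT)} .
\]
In particular,
$\frac14\cE((K+1)T)\le\sigma\rho\,\Gamma^{(KT)}_{p,T}/\sqrt T\le600\,\cE(T)$.
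\end{theorem}
\begin{corollary} \label{cor:large}
If $n\le T\le\sum_i\|x_i\|/(8K\sqrt p\,\max_i\|x_i\|)$, then
$\cE(T)=\Theta(\sigma\rho\,\Gamma_p/\sqrt T)$. Thus the second algorithm of
Theorem~\ref{thm:main} is optimal for this $X$ up to a universal constant.
\end{corollary}
For inputs of equal length the condition reads $n\le T\le m/(8K\sqrt p)$. Finally, no
conditioner, adaptive or not, gives (\ref{eq:ours}) under uniform sampling. This is true under
the assumptions of \cite{GS}, with no constraint on the output.
\begin{theorem} \label{thm:uniform}
Let $p$ be a perfect square, $n=p+1$ and $T\ge p^{3/2}$. For arbitrarily large $m$ there are
inputs of unit length with $\Gamma_p\le5$ and the following property. Suppose that an
algorithm knows $X$, sees the losses only through $T$ independent uniformly drawn pairs
$(x_i,\ell_i)$, and returns any matrix $\hat W$. Then for some convex $\rho$-Lipschitz losses,
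$L$ has a global minimizer $W^\star\in\cB$ and
\[
\bE[L(\hat W)]-L(W^\star)\ge\frac{\sigma\rho\,p^{1/4}}{30\sqrt T}.
\]
\end{theorem}

\appendix
\section{Deferred Proofs} \label{app:proofs}
When the matrix $C$ is clear from the context, we write $s_j=\sqrt{\lambda_j}$, $M=M(C)$ and
\[
H=\sum_{j\le k}s_j,\qquad\tau=\sum_{j>k}\lambda_j,\qquad
\Phi=\Phi_p(C)=H+\sqrt{k\tau},\qquad\mu=\Phi^2/k^2 .
\]
Note that $\lambda_{k+1}\le H^2/k^2\le\mu$ and $\tau/k\le\mu$. The $j$-th eigenvalue of $A(C)$,
and that of $M^{1/2}$, lies in $[s_j,s_j+\sqrt\mu]$ for $j\le k$ and is at least $\sqrt\mu$ for
$j>k$. Hence, for $A\in\{A(C),M^{1/2}\}$,
\begin{equation} \label{eq:basic}
\|A\|_{(k)}\le2\Phi,\qquad\tr(A^{-1}C)\le H+k\tau/\Phi\le\Phi .
\end{equation}

\begin{proof} \textbf{(of Lemma~\ref{lem:sgd})}
For $\phi=0$ the dual averaging iterates are those of (\ref{eq:update}), so we treat both
parts together. Let $\Psi_t$ be the function minimized by $W_t$, let
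$\Psi_t^+=\Psi_t+\inner{G_t,\cdot}$, and let $\Psi_0^+(W)=\frac1{2\eta}\tr(WAW^\top)$. Strong
convexity and the identity $\Psi_t=\Psi_{t-1}^++\phi$ give
\[
\min\Psi_t^+\ge\Psi_t(W_t)+\inner{G_t,W_t}-\tfrac\eta2\tr(G_tA^{-1}G_t^\top),
\qquad \Psi_t(W_t)\ge\min\Psi_{t-1}^++\phi(W_t).
\]
Summing, and using $\min\Psi_T^+\le\Psi_T^+(W)$, we get
\[
\sum_t\big(\inner{G_t,W_t-W}+\phi(W_t)-\phi(W)\big)
\le\frac{\tr(WAW^\top)}{2\eta}+\frac\eta2\sum_t\tr(G_tA^{-1}G_t^\top).
\]
The matrix $W^\top W$ has rank at most $k$ and norm at most $\sigma^2$, so
$\tr(WAW^\top)\le\sigma^2\|A\|_{(k)}$. Given the past, the mean of $G_t$ is a subgradient of
$L$ at $W_t$, and the mean of $\tr(G_tA^{-1}G_t^\top)$ is at most $\rho^2\tr(A^{-1}C_q)$. Take
expectations, divide by $T$ and use convexity.
\end{proof}

\begin{proof} \textbf{(of Lemma~\ref{lem:phi})}
(a) By symmetry we may assume that $p\le T$. Call the two terms of $\Phi_{p,T}$ $H_1$ and
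$H_2$. By Cauchy--Schwarz, the ranges $j\le p$, $p<j\le T$ and $j>T$ contribute to
(\ref{eq:norm}) at most $H_1$, $H_2$ and
\begin{equation} \label{eq:tail}
s_{T+1}\sqrt{pT}\le s_{T+1}\big(p+\sqrt{p(T-p)}\big)\le H_1+H_2,
\end{equation}
respectively. Conversely, taking $a_j=b_j=1$ for $j\le p$ gives the value $H_1$. If
$H_2>H_1$, then $a_j=p^2s_j^2/H_2^2$, $b_j=1$ for $p<j\le T$ (and zero elsewhere) is feasible
and gives the value $H_2$.

(b) The first inequality is Cauchy--Schwarz. The second follows from
$\sqrt{\tr(C_q)}\le H+\sqrt\tau$. For the third, let $H'=\sum_{j>k}s_j$. Then
$k\tau\le ks_kH'\le HH'\le(H+H')^2/4$.
\end{proof}

\begin{proof} \textbf{(of Lemma~\ref{lem:ball})}
\emph{The potential.} Following \cite{Jiang}, for any sequence $G_t$ put
\[
B=\rho\sqrt T A,\qquad S_t=\sum_{s<t}G_s,\qquad P_t=S_t^\top S_t+B^2,\qquad
W_t^\circ=-\sigma S_tP_t^{-1/2}\in\cB .
\]
The function $P\mapsto\tr(P^{1/2})$ is concave and $P_t^{-1/2}\preceq B^{-1}$. Therefore
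\[
\tr(P_{t+1}^{1/2})\le\tr(P_t^{1/2})-\sigma^{-1}\inner{G_t,W_t^\circ}
+\tfrac12\tr(G_tB^{-1}G_t^\top).
\]
Let $W\in\cB$ and $W'=W/\sigma$. Now $\tr(P_{T+1}^{1/2})$ is the trace norm of $S_{T+1}$
stacked on $B$. Test it against $-W'$ stacked on $(I-W'^\top W')^{1/2}$, which has orthonormal
columns. Since $(I-W'^\top W')^{1/2}\succeq I-W'^\top W'$, we obtain
$\tr(P_{T+1}^{1/2})\ge-\inner{S_{T+1},W'}+\tr(B)-\|B\|_{(k)}$. As $P_1^{1/2}=B$, it follows that
\begin{equation} \label{eq:regret}
\sum_t\inner{G_t,W_t^\circ-W}\le\sigma\|B\|_{(k)}+\frac\sigma2\sum_t\tr(G_tB^{-1}G_t^\top).
\end{equation}

\emph{A rational approximation.} For gradients as in (\ref{eq:update}), the spectrum of every
$P_t$ lies in $[\lambda_0,2T\chi^2\lambda_0]$, where $\lambda_0=\rho^2T\lambda_{\min}(A)^2$. By
Poisson summation, for $\nu\in(0,1]$ and uniformly in $\lambda>0$,
\[
\sqrt\lambda\cdot\frac{2\nu}\pi\sum_{l\in\mathbb Z}\frac{e^{l\nu}}{\lambda+e^{2l\nu}}
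=\frac\nu\pi\sum_{l\in\mathbb Z}\mathrm{sech}\big(l\nu-\tfrac12\ln\lambda\big)
=1+O(e^{-\pi^2/\nu}).
\]
Take $1/\nu=\Theta(\log(2T))$, keep the terms for which $l\nu$ is within $O(\log(2T))$ of the
range of $\frac12\ln\lambda$, and rescale. This yields $f(\lambda)=\sum_lc_l/(\lambda+t_l)$,
with $O(\log^2(2\chi T))$ terms and $t_l>0$, such that
$1-T^{-1/2}\le\sqrt\lambda f(\lambda)\le1$ on the interval.

The algorithm evaluates $G_t$ at $W_t=-\sigma S_tf(P_t)$, and returns $W_t$ for a uniformly
random $t\le T$. Since $W_t=W_t^\circ P_t^{1/2}f(P_t)$, we have $W_t\in\cB$ and
$\snorm{W_t-W_t^\circ}\le\sigma/\sqrt T$. Moreover,
\[
\bE\tnorm{G_t}\le\rho\sqrt{\tr(C_q)}\le\rho\sqrt{\snorm A\tr(A^{-1}C_q)}
\le\frac\rho2\big(\|A\|_{(k)}+\tr(A^{-1}C_q)\big).
\]
This bounds the cost of replacing $W_t^\circ$ by $W_t$ in (\ref{eq:regret}). Taking
expectations as in Lemma~\ref{lem:sgd} gives the error bound.

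\emph{Running time.} An iteration needs only $W_tx$, for $x=x_{i_t}$. Suppose that $p\le n$, so
$k=p$. With $D_l=(B^2+t_lI)^{-1}$ we have
\[
S_t(P_t+t_lI)^{-1}=(I+S_tD_lS_t^\top)^{-1}S_tD_l .
\]
We store $S_t$, $S_tQ$ and the $p\times p$ inverses on the right, and compute $S_tx$ and
$Q^\top x$ once, in time $O(np)$. Each $D_l$ is a multiple of $I$ plus $QD_l'Q^\top$ with
$D_l'$ diagonal, so $S_tD_lx$ and $x^\top D_lx$ then cost $O(pk)$. Adding $gx^\top$ to $S_t$
changes $S_tD_lS_t^\top$ by a matrix of rank at most two, determined by $g$ and these two
quantities. The Woodbury formula updates each inverse in time $O(p^2)$. If $p>n$, then $k=n$
and we maintain $(P_t+t_lI)^{-1}$ directly in the same way, in time $O(np)$ per term.
Initialization and forming the output cost $O(npk)$ per term.
\end{proof}

\begin{proof} \textbf{(of Theorem~\ref{thm:exact})}
By the definitions, $\Phi_p(\Pi C_q\Pi)\le\Phi_{p,T}(C_q)$. So Lemma~\ref{lem:sgd} and
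(\ref{eq:basic}) give
$\bE[L(\bar W\Pi)]-L(W\Pi)\le\frac32\sigma\rho\,\Phi_{p,T}(C_q)/\sqrt T$ for $W\in\cB$. By
Cauchy--Schwarz, every $W\in\cB$ also satisfies
\begin{equation} \label{eq:bias}
|L(W)-L(W\Pi)|\le\rho\fnorm{W(I-\Pi)Z_q}
\le\sigma\rho\Big(\sum_{T<j\le T+p}\lambda_j\Big)^{1/2}
\le\frac{\sigma\rho}{\sqrt T}\,\Phi_{p,T}(C_q).
\end{equation}
For $p\le T$ the last step is (\ref{eq:tail}). For $p>T$ it follows from
$T\sum_{T<j\le p}\lambda_j+T^2\lambda_{p+1}\le\Phi_{p,T}(C_q)^2$. Adding the two bounds proves
the theorem.
\end{proof}

\begin{proof} \textbf{(of Lemma~\ref{lem:sketch})}
Split the right singular vectors of $Z$ into consecutive blocks of size $k$, the last one
possibly shorter. With probability at least $1-n^2\delta'$, the conclusion of
Lemma~\ref{lem:ose} holds on the span of every pair of blocks. We work on this event.

Given $x\in\reals^n$, let $z_1,z_2,\ldots$ be the components of $Z^\top x$ in the blocks. Then
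$|z_l^\top(\Omega\Omega^\top-I)z_{l'}|\le\epsilon\|z_l\|\|z_{l'}\|$ for all $l,l'$. The largest
$\lambda_j$ in a block is at most the average over the preceding block, so Cauchy--Schwarz
gives $\sum_{l\ge3}\|z_l\|\le\sqrt{\tau/k}\,\|x\|$. Consequently,
\begin{equation} \label{eq:additive}
|x^\top(\hat C-C)x|\le\epsilon\big(\|z_1\|+\|z_2\|+\sqrt{\tau/k}\,\|x\|\big)^2
\le3\epsilon\,x^\top Mx .
\end{equation}

We mark the quantities attached to $\hat C$ with a hat, and compare $\hat\Phi$ with $\Phi$. By
(\ref{eq:additive}) and the min-max principle,
$|\hat\lambda_j-\lambda_j|\le3\epsilon(\lambda_j+\mu)$. Hence
$|\hat H-H|\le\sqrt{3\epsilon}\,\|M^{1/2}\|_{(k)}\le2\sqrt{3\epsilon}\,\Phi$. Let $D$ be the
compression of $\hat C$ to the span of the last $n-k$ eigenvectors of $C$. The embedding
property gives $|\tr(D)-\tau|\le\epsilon\tau$, and (\ref{eq:additive}) gives
$k^2\snorm D\le H^2+6\epsilon\Phi^2$. By interlacing,
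\[
\tr(D)-k\snorm D\le\hat\tau\le\tr(D).
\]
The upper bound shows that $\hat\Phi\le2\Phi$. The lower bound shows that
$k\tau\le k\hat\tau+H^2+7\epsilon\Phi^2$, and so
\[
\Phi\le2H+\sqrt{k\hat\tau}+\sqrt{7\epsilon}\,\Phi
\le2\hat\Phi+(4\sqrt3+\sqrt7)\sqrt\epsilon\,\Phi\le2\hat\Phi+\Phi/3 .
\]
Thus $\mu/9\le\hat\mu\le4\mu$, and (\ref{eq:additive}) yields
$M/10\preceq M(\hat C)\preceq5M$. Finally, $A(\hat C)$ and $M(\hat C)^{1/2}$ have common
eigenvectors, and their eigenvalues agree within a factor $\sqrt2$ because
$\hat\lambda_{k+1}\le\hat\mu$. The lemma follows from the operator monotonicity of the square
root.
\end{proof}

\begin{proof} \textbf{(of Lemma~\ref{lem:fixed})}
(a) Let $\alpha q\le q'\le\beta q$, with $\ln(\beta/\alpha)=\dist(q,q')$. Then
$\beta^{-1}C_q\preceq C_{q'}\preceq\alpha^{-1}C_q$. The same inequalities hold between
$M(C_q)$ and $M(C_{q'})$, by monotonicity and homogeneity. The inverse square root reverses
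the semidefinite order, so $\alpha^{1/4}R(q)\le R(q')\le\beta^{1/4}R(q)$.

(b) Let $C=C_q$, $\gamma=e^{2\dist(q,R(q))}$ and $\Lambda=\tr(M^{-1/2}C)$. The numbers
$e_i=x_i^\top M^{-1/2}x_i/(mq_i)^2$ have $q$-average $\Lambda$, and their ratios are at most
$\gamma$. Hence
\begin{equation} \label{eq:balanced}
\Lambda/\gamma\le e_i\le\gamma\Lambda\qquad\text{for all } i.
\end{equation}
Consider $Y=M^{-1/2}Z_q$. Its squared singular values are $\lambda_j/(\lambda_j+\mu)\le1$, and
those with $j>k$ sum to at most $\tau/\mu\le k$. For any distribution $q'$, von Neumann's
trace inequality and Cauchy--Schwarz therefore give
\[
\Phi_p(C_{q'})\ge\inner{Y,Z_{q'}}=\sum_iq_ie_i\sqrt{q_i/q_i'}\ge\Lambda/\gamma .
\]
The last step uses (\ref{eq:balanced}) and Jensen's inequality for $t\mapsto t^{-1/2}$. So
$\Lambda\le\gamma\Gamma_p$. By Lemma~\ref{lem:phi}(a) with $T=n$, there is $a\in\Delta_p$ with
\[
\frac\Phi2\le\sum_js_j\sqrt{a_j}
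\le\Big(\Lambda\sum_ja_j\sqrt{\lambda_j+\mu}\Big)^{1/2}\le\sqrt{2\Phi\Lambda},
\]
where we used (\ref{eq:basic}). Thus $\Phi\le8\Lambda\le8\gamma\Gamma_p$.
\end{proof}

\begin{proof} \textbf{(of Theorem~\ref{thm:main})}
In one round, the products $Z_q\Omega$ and $(\Omega'A^{-1/2})X$ cost
$O((\nnz(X)+nk)\log(k/\delta'))$, and the SVD costs $O(nk^2\log^2(k/\delta'))$. This gives the
running time. An alias table, built in time $O(m)$, draws from $q$ in constant time.

By Gaussian concentration, a fixed multiple of $\Omega'$ preserves the length of a given
vector within a factor of $2$, except with probability $\delta'$. With probability at least
$1-\delta$, this holds for all the vectors $A^{-1/2}x_i$, and the conclusion of
Lemma~\ref{lem:sketch} holds, in every round. Let $q^t$ be the distribution at the start of
round $t$, and let $d_t=\dist(q^t,R(q^t))$. Then $\dist(q^{t+1},R(q^t))\le\ln20$, and
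Lemma~\ref{lem:fixed}(a) gives
\[
d_{t+1}\le\ln20+\tfrac14\dist(q^t,q^{t+1})\le\tfrac14d_t+\tfrac54\ln20 .
\]
Since $\lambda_1\le\Phi^2$, the condition number of $M$ is at most $1+k^2$. So
$d_0\le\frac14\ln(2k^2)$, and $d_h\le\frac14+\frac53\ln20<6$.

For the final $q$, Lemma~\ref{lem:fixed}(b) gives $\Phi=\Phi_p(C_q)=O(\Gamma_p)$.
Lemma~\ref{lem:sketch} and (\ref{eq:basic}) give $\|A\|_{(k)}\le10\Phi$ and
$\tr(A^{-1}C_q)\le5\Phi$. The error bounds now follow from Lemmas~\ref{lem:sgd}
and~\ref{lem:ball}. Lastly, $\lambda_{\min}(A)\ge\Phi/(5k)$, while (\ref{eq:basic}) and
(\ref{eq:balanced}) give $\|x_i\|^2/(mq_i)^2\le2\Phi e_i=O(\Phi^2)$. Hence $\chi=O(k)$.
\end{proof}

The lower bound of Theorem~\ref{thm:minimax} rests on the following lemma. The identity in it
will ensure that no choice of examples is much more informative than sampling from $q$.
\begin{lemma} \label{lem:design}
Let $\kappa>1/m$. There are a distribution $q$ with $q_i\le\kappa$, and numbers
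$\theta_i\in(0,1]$ with $\theta_i=1$ whenever $q_i<\kappa$, with the following property. Let
$Z$ have the columns $\theta_ix_i/(m\sqrt{q_i})$, and let $N=\|Z\|_{p,T}$. For some SVD
$Z=\sum_js_jU_jV_j^\top$ and some maximizer $(a,b)$ in (\ref{eq:norm}), the weights
$w_j=s_j\sqrt{a_jb_j}/N$, which sum to one, satisfy
\begin{equation} \label{eq:design}
\sum_jw_jV_{ij}^2=q_i\quad\text{for all }i,\qquad\quad
\sum_{j:w_j>0}\frac{w_ja_j'}{a_j}\le1\quad\text{for all }a'\in\Delta_p .
\end{equation}
Here $V_{ij}$ is the $i$-th entry of $V_j$.
\end{lemma}
\begin{proof}
For $z\in\reals^m$ let $Z(z)$ have the columns $e^{z_i}x_i/m$, and consider the function
\[
z\mapsto\ln\|Z(z)\|_{p,T}+\sum_i\int_{z_i}^\infty\min\{e^{-2t},\kappa\}\,dt .
\]
Up to an additive constant, it is at least $\max_iz_i+\kappa\sum_i\max\{-z_i,0\}$. This last
expression is positively homogeneous, and it is positive for $z\ne0$ because $\kappa m>1$. So
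a minimizer $z$ exists. Put $Z=Z(z)$, $q_i=\min\{e^{-2z_i},\kappa\}$ and
$\theta_i=e^{z_i}\sqrt{q_i}$.

The derivative at $z$ in a direction $\zeta$ is $\max_Y\sum_i\zeta_i((Y^\top Z)_{ii}/N-q_i)$,
where $Y$ ranges over the subdifferential of the norm at $Z$. It is nonnegative for all
$\zeta$. By separation, some subgradient $Y$ has $(Y^\top Z)_{ii}=Nq_i$ for all $i$. Since
$\inner{Y,Z}=N$, the $q_i$ sum to one.

The set of vectors $y$ such that $|y_j|\le\sqrt{a_jb_j}$ for some $a\in\Delta_p$ and
$b\in\Delta_T$ is compact, and it is convex because the geometric mean is concave. It is
therefore the unit ball of the gauge dual to (\ref{eq:norm}), and it contains the vector $y$
of singular values of $Y$. By von Neumann's inequality,
$N=\inner{Y,Z}\le\sum_js_jy_j\le\sum_js_j\sqrt{a_jb_j}\le N$. Equality in that inequality
implies that $Y$ and $Z$ have a simultaneous ordered SVD \cite{Lewis}. Also $s_jy_j=Nw_j$ for
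all $j$. Hence $(Y^\top Z)_{ii}=N\sum_jw_jV_{ij}^2$, which proves the first claim in
(\ref{eq:design}).

For the second, the function $t\mapsto\sum_{j:w_j>0}s_j\sqrt{((1-t)a_j+ta_j')b_j}$ on $[0,1]$
is maximal at $0$. Its derivative there, $\frac N2\sum_{j:w_j>0}w_j(a_j'/a_j-1)$, is thus
nonpositive.
\end{proof}

\begin{proof} \textbf{(of Theorem~\ref{thm:minimax})}
\emph{Upper bound.} Read the losses in a set $\cS$ of at most $r$ indices. If these are all the
losses, minimize $L$ exactly. Otherwise let $\phi(W)=\frac1m\sum_{i\in\cS}\ell_i(Wx_i)$ on
$\cB$, and replace the inputs in $\cS$ by zero. For these data and any $q$, choose $\Pi$ and
$A$ as in Theorem~\ref{thm:exact}, and apply the second part of Lemma~\ref{lem:sgd} to the
projected inputs. By (\ref{eq:bias}), the function being minimized differs from $L$ on $\cB$
by a constant plus an error of at most $\sigma\rho\,\Phi_{p,T}(C_q)/\sqrt T$. So $\bar W\in\cB$
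has expected sub-optimality at most $(\frac32+2)\sigma\rho\,\Phi_{p,T}(C_q)/\sqrt T$. Optimize
over $\cS$ and $q$.

\emph{Lower bound.} By scaling, let $\sigma=\rho=1$. If $m\le KT$ there is nothing to prove.
Otherwise apply Lemma~\ref{lem:design} with $\kappa=1/(KT)$. At most $KT$ indices have
$q_i=\kappa$, and all others have $\theta_i=1$. So Lemma~\ref{lem:phi}(a) gives
$N\ge\frac12\Gamma_{p,T}^{(KT)}$, and it suffices to show that $\cE(T)\ge N/(300\sqrt T)$.

We will use the following observation twice. If a random $E\in\reals^{p\times m}$ satisfies
$\bE\|Ez\|^2\le\beta^2\|z\|^2$ for all $z$, and $\bE\fnorm E^2\le\beta^2T$, then
\begin{equation} \label{eq:pair}
\bE\tnorm{EZ^\top}\le\beta N .
\end{equation}
Indeed, for a suitable random $W\in\cB$ the left side equals $\sum_js_j\bE\inner{WU_j,EV_j}$.
The vector $(\bE\|WU_j\|^2)_j$ lies in $\Delta_p$ and $(\beta^{-2}\bE\|EV_j\|^2)_j$ lies in
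$\Delta_T$, so Cauchy--Schwarz gives (\ref{eq:pair}).

\emph{Step 1: random losses.} Let $J=\{j:w_j>0,\ b_j\le2Tw_j\}$. Since $\sum_jb_j\le T$, we have
$\sum_{j\in J}w_j\ge\frac12$. Let $\varepsilon=1/20$, and define $u_i\in\reals^J$ by
$u_{ij}=\varepsilon\sqrt{b_j}\,V_{ij}/\sqrt{Tq_i}$. By (\ref{eq:design}), for every $i$,
\begin{equation} \label{eq:u}
\|u_i\|^2\le2\varepsilon^2,\qquad
\sum_{j\in J}\frac{w_j}{b_j}u_{ij}^2\le\frac{\varepsilon^2}T .
\end{equation}
Let $\Xi\in\reals^{p\times J}$ be a standard Gaussian matrix with columns $\xi_j$. Given $\Xi$,
draw vectors $y_i\in\{\pm1\}^p$, all entries independent, with means $f_i=\tanh(\Xi u_i)$,
where $\tanh$ acts entrywise. The losses $\ell_i(z)=-\theta_i\inner{y_i,z}/\sqrt p$ are convex
and $1$-Lipschitz, and reading $\ell_i$ reveals only $y_i$. We bound the average error over
these losses, so we may assume that the algorithm is deterministic and reads $T$ distinct
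indices $i_1,\ldots,i_T$.

Let $\mathcal Y$ and $F$ have the columns $\sqrt{Tq_i/p}\,y_i$ and $\sqrt{Tq_i/p}\,f_i$. Then
\[
-\sqrt T\,L(W)=\inner{W,\mathcal YZ^\top},\qquad F=\varepsilon F_0+E,\qquad
F_0=\frac1{\sqrt p}\sum_{j\in J}\sqrt{b_j}\,\xi_jV_j^\top,
\]
where $E$ has the columns $\sqrt{Tq_i/p}\,\psi(\Xi u_i)$ and $\psi(t)=\tanh t-t$.

\emph{Step 2: the nonlinear part is small.} Let $g$ be a standard Gaussian vector in
$\reals^J$ and $\psi_i'=\psi'(\inner{g,u_i})$. Since $|\psi'(t)|\le t^2$, (\ref{eq:u}) gives
$\bE(\psi_i')^2\le12\varepsilon^4$. The function $\psi$ is odd, so $E$ has mean zero. The
Gaussian Poincar\'e inequality, $\mathrm{Var}\,\varphi(g)\le\bE\|\nabla\varphi(g)\|^2$, gives
\begin{align*}
\bE\|Ez\|^2&=\mathrm{Var}\sum_iz_i\sqrt{Tq_i}\,\psi(\inner{g,u_i})
\le\varepsilon^2\,\bE\sum_{j\in J}b_j\Big(\sum_iz_i\psi_i'V_{ij}\Big)^2
\le12\varepsilon^6\|z\|^2,\\
\bE\fnorm E^2&\le\sum_iTq_i\cdot12\varepsilon^4\|u_i\|^2
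=12\varepsilon^6\sum_{j\in J}b_j\le12\varepsilon^6T .
\end{align*}
In the first line we used $b_j\le1$ and the orthonormality of the $V_j$. By (\ref{eq:pair}),
$\bE\tnorm{EZ^\top}\le3.5\,\varepsilon^3N$.

\emph{Step 3: the optimal value.} Let $W^\circ=p^{-1/2}\sum_{j\in J}\sqrt{a_j}\,\xi_jU_j^\top$.
The Chevet--Gordon bound $\bE\snorm{\Xi D}\le\sqrt p\,\snorm D+\fnorm D$, valid for any fixed
$D$ \cite[Proposition 10.1]{HMT}, gives $\bE\snorm{W^\circ}\le2$. The variable
\[
\omega=\inner{W^\circ,F_0Z^\top}=N\sum_{j\in J}w_j\|\xi_j\|^2/p
\]
has mean at least $N/2$. It can be written as $(\bE\omega)\sum_lc_lg_l^2$, with standard
normal $g_l$ and a probability vector $c$. As $(\sum_lc_lg_l^2)^{1/2}\ge\sum_lc_l|g_l|$, we get
$(\bE\sqrt\omega)^2\ge N/\pi$. On the other hand, $\omega\le\snorm{W^\circ}\tnorm{F_0Z^\top}$,
so Cauchy--Schwarz gives $(\bE\sqrt\omega)^2\le2\,\bE\tnorm{F_0Z^\top}$. By Jensen's inequality
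and Step 2,
\begin{equation} \label{eq:opt}
-\sqrt T\,\bE\min_\cB L=\bE\tnorm{\mathcal YZ^\top}\ge\bE\tnorm{FZ^\top}
\ge\Big(\frac\varepsilon{2\pi}-3.5\,\varepsilon^3\Big)N .
\end{equation}

\emph{Step 4: what the algorithm learns.} Let $P_\Xi$ be the probability of the transcript
$(y_{i_1},\ldots,y_{i_T})$ given $\Xi$. A sign with mean $\tanh t$ equals $y$ with probability
$e^{yt}/(2\cosh t)$, so
\[
\nabla_{\xi_j}\ln P_\Xi=\sum_tu_{i_tj}(y_{i_t}-f_{i_t}).
\]
Given $\Xi$, the summands are martingale differences. The expected squared length of the sum
is thus at most $pI_j$, where $I_j=\sum_t\bE u_{i_tj}^2$. Whichever indices are read,
(\ref{eq:u}) gives $\sum_{j\in J}w_jI_j/b_j\le\varepsilon^2$.

Let $a_j'=\bE\|\hat WU_j\|^2$, so that $a'\in\Delta_p$. There are finitely many transcripts,
and $\hat W$ is a function of the transcript. Gaussian integration by parts for each of them
gives
\[
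\bE\inner{\hat WU_j,\xi_j}=\bE\inner{\hat WU_j,\nabla_{\xi_j}\ln P_\Xi}\le\sqrt{a_j'\,pI_j}.
\]
Using $s_j\sqrt{b_j}=Nw_j/\sqrt{a_j}$, then Cauchy--Schwarz, and then (\ref{eq:design}) and
$b_j\le1$, we find that
\begin{equation} \label{eq:info}
\bE\inner{\hat W,F_0Z^\top}\le N\sum_{j\in J}w_j\sqrt{\frac{a_j'I_j}{a_j}}
\le N\Big(\sum_{j\in J}\frac{w_ja_j'}{a_j}\Big)^{1/2}\Big(\sum_{j\in J}w_jI_j\Big)^{1/2}
\le\varepsilon N .
\end{equation}

\emph{Step 5: conclusion.} Given $\Xi$ and the transcript, an unread $y_i$ still has mean
$f_i$. The conditional mean of $\mathcal Y$ is therefore $F+E'$, where column $i$ of $E'$ is
$\sqrt{Tq_i/p}\,(y_i-f_i)$ if $i$ was read and zero otherwise. Orthogonality of martingale
differences gives $\bE\|E'z\|^2\le T\kappa\|z\|^2$, and clearly
$\bE\fnorm{E'}^2\le T\kappa\cdot T$. So (\ref{eq:pair}) applies with
$\beta=\sqrt{T\kappa}=10^{-3}$. Together with Step 2 and (\ref{eq:info}), this gives
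\[
-\sqrt T\,\bE L(\hat W)\le(\varepsilon^2+3.5\,\varepsilon^3+10^{-3})N .
\]
Subtracting this from (\ref{eq:opt}) yields
\[
\sqrt T\,\bE\big[L(\hat W)-\min_\cB L\big]
\ge\Big(\frac\varepsilon{2\pi}-\varepsilon^2-7\varepsilon^3-10^{-3}\Big)N\ge\frac N{300}.
\qedhere
\]
\end{proof}

\begin{proof} \textbf{(of Corollary~\ref{cor:large})}
Since $T\ge n$, we have $\Phi_{p,T}=\Phi_p$. The upper bound is Theorem~\ref{thm:minimax} with
$r=0$. For the lower bound it suffices to show that $\Gamma_{p,T}^{(KT)}\ge\Gamma_p/9$. Fix $q$
and a nonempty set $\cS$ of at most $KT$ indices. Let $Z_1$ be $Z_q$ with the columns in $\cS$
set to zero. Let $Z_2$ have the columns $\sqrt{|\cS|}\,x_i/m$ for $i\in\cS$, and zero elsewhere.
By the assumption on $T$ and Lemma~\ref{lem:phi}(b),
\[
\|Z_2\|_{p,T}\le\sqrt p\,\fnorm{Z_2}\le\sqrt p\,KT\max_i\|x_i\|/m\le\Gamma_p/8 .
\]
If $q'$ is the average of $q$ and the uniform distribution on $\cS$, then
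$C_{q'}\preceq2(Z_1+Z_2)(Z_1+Z_2)^\top$. Lemma~\ref{lem:phi}(a) and the triangle inequality
give $\Gamma_p\le2\sqrt2\,(2\Phi_p(Z_1Z_1^\top)+\Gamma_p/8)$. Hence
$\Phi_p(Z_1Z_1^\top)\ge\Gamma_p/9$.
\end{proof}

\begin{proof} \textbf{(of Theorem~\ref{thm:uniform})}
Let $\alpha=1/(p^{3/2}+p)$. Each of the basis vectors $e_1,\ldots,e_p$ makes up a fraction
$\alpha$ of the inputs, and the remaining inputs equal $e_{p+1}$. Let $q$ spread mass $\frac12$
evenly over the copies of $e_{p+1}$, and mass $\frac1{2p}$ evenly over the copies of each other
$e_j$. Then $\tr(C_q^{1/2})\le\sqrt2+p\alpha\sqrt{2p}\le2\sqrt2$, so $\Gamma_p\le5$ by
Lemma~\ref{lem:phi}(b).

The rest is Assouad's argument. Let $\gamma=1/\lceil3\sqrt{T\alpha}\,\rceil$. As
$T\alpha\ge\frac12$, we have $1/(5\sqrt{T\alpha})\le\gamma\le\frac13$. Take $m$ such that
$\alpha m$ is a multiple of $2/\gamma$. For $\zeta\in\{\pm1\}^p$ and $j\le p$, give a fraction
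$(1+\gamma\zeta_j)/2$ of the copies of $e_j$ the loss $z\mapsto\rho|z_j-\sigma|$, and give the
others the loss $z\mapsto\rho|z_j+\sigma|$. The copies of $e_{p+1}$ get the zero loss. The
matrix $W^\star\in\cB$ with $W^\star_{jj}=\sigma\zeta_j$ and zeros elsewhere minimizes $L$, and
for every $W$,
\[
L(W)-L(W^\star)\ge\sigma\rho\,\alpha\gamma\cdot|\{j\le p:\zeta_jW_{jj}\le0\}| .
\]
If two vectors $\zeta$ differ in one coordinate, the Kullback--Leibler divergence between the
laws of the $T$ pairs is $T\alpha\gamma\ln\frac{1+\gamma}{1-\gamma}\le3T\alpha\gamma^2\le\frac13$.
By Pinsker's inequality their total variation distance is below $\frac12$. For a uniformly
random $\zeta$, each event $\zeta_j\hat W_{jj}\le0$ therefore has probability at least
$\frac14$. The average sub-optimality is at least
\[
\frac{\sigma\rho\,p\alpha\gamma}4\ge\frac{\sigma\rho\,p\sqrt\alpha}{20\sqrt T}
\ge\frac{\sigma\rho\,p^{1/4}}{30\sqrt T}. \qedhere
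\]
\end{proof}

\end{document}
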